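# How Much Can Relaxed Strategyproofness Buy? Repairing Random Assignment Mechanisms When Agents May Remain Unassigned

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the efficiency that ordinal random assignment mechanisms can gain from relaxing strategyproofness, when there are $m$ objects and an outside option that all agents rank last. Every mechanism with incentive ratio $1+\varepsilon$ can be made exactly strategyproof by cancelling some assignments, so that every agent keeps a share $1-m^2\varepsilon$ of its expected utility at every profile. For $r$-partially strategyproof mechanisms, the share is $1-3m^2(1-r)$. Neither bound depends on the number of agents or on the capacities.

For $m\ge12$ and $\varepsilon\le 1/m^2$, the loss $m^2\varepsilon$ is optimal up to a factor $O(\log m)$, even if any strategyproof replacement is allowed. For $m\ge3$ and all $\varepsilon$, the worst-case factor lost lies between $(1+\varepsilon)^{m-2}$ and $m(1+\varepsilon)^{3m}$. Under partial strategyproofness with $r\ge 2/3$, it is at least $r^{-(m-2)}$. If every agent must be assigned, a constant loss can persist as $\varepsilon\to0$, already with three objects.

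## 1. Introduction

School seats, dormitory rooms, and similar indivisible objects are commonly allocated by lottery on the basis of reported rankings. Strategyproofness is costly in these markets. For example, it is incompatible with the combination of ordinal efficiency and symmetry (Bogomolnaia and Moulin, 2001). Designers therefore consider mechanisms that are only nearly strategyproof.

Mennle and Seuken (2013) made this trade-off parametric. They mix a strategyproof mechanism with a more efficient one and give conditions under which the resulting *hybrid* is $r$-partially strategyproof. Their construction shows that certain gains are attainable. It leaves open how large the gains can be: could some other mechanism, only slightly manipulable, be far better than every strategyproof one?

In this paper we address this question for markets in which agents may remain unassigned. We reverse the hybrid construction, starting from a nearly strategyproof mechanism and extracting an exactly strategyproof one.

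### 1.1 Repairing Nearly Strategyproof Mechanisms

Suppose that there are $m$ objects and that no misreport under $\psi$ multiplies an agent's expected utility by more than $1+\varepsilon$. Our first main result makes $\psi$ strategyproof by running it and then cancelling each agent's assignment with a suitable probability. Every agent keeps a share $1-m^2\varepsilon$ of its expected utility, at every profile and for every utility function consistent with its ranking. If $\psi$ is $r$-partially strategyproof, the share is $1-3m^2(1-r)$.

We need no anonymity, continuity, prior, or large-market assumption. Because the guarantee holds agent by agent, it limits the gain from relaxing strategyproofness for utilitarian, egalitarian, and Nash welfare simultaneously. A variant of the construction yields exactly strategyproof hybrids. When there are at most $m$ agents, these give $\psi$ a weight of at least $1-2m^2\varepsilon$.

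### 1.2 Limits of Repair

Our second main result shows that the factor $m^2$ cannot be avoided. For $m\ge12$ and $\varepsilon\le1/m^2$, we construct a mechanism against which *every* strategyproof mechanism loses $\Omega(m^2\varepsilon/\log m)$. The setting has unit capacities and at most $m^2$ agents.

For larger relaxations, we determine the worst-case factor up to a constant in the exponent and a factor $m$. It is finite for every $m$, however many agents there are, but it grows exponentially in $m$ for each fixed $\varepsilon>0$. It also grows at least exponentially for each fixed degree of partial strategyproofness $r\in[2/3,1)$. Finally, we show that the option of leaving agents unassigned cannot be dropped.

**Organization of this paper:** Section 2 reviews related work and Section 3 sets up the model. Section 4 presents the repair, and Section 5 derives the bounds on the trade-off. Section 6 lists open questions. Longer proofs are in the Appendix.

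## 2. Related Work

Partial strategyproofness is due to Mennle and Seuken (2021), who also showed that it implies a form of approximate strategyproofness. Mennle and Seuken (2015) proved that, in a fixed setting, the Pareto frontier between approximate strategyproofness and a linear objective is generated by hybrids of finitely many mechanisms. Our bounds concern the size of the possible gains and hold uniformly across settings. Incentive ratios are known for particular mechanisms, such as $3/2$ for Probabilistic Serial (Wang, Wei and Zhang, 2020). Kojima and Manea (2010) and Azevedo and Budish (2019) studied how incentives improve in large markets.

Exact incentives have been recovered from approximate ones in other models. Daskalakis and Weinberg (2012) did so for Bayesian incentives, using payments. Nissim, Smorodinsky and Tennenholtz (2012) mixed a nearly truthful mechanism with one that strictly punishes lies. Closest to our first result is Lemma 3.1 of Cembrano, Klimm, Knaack and Merino (2026). For packing problems without money, it converts a $\beta$-strategyproof mechanism into a strategyproof one and loses a factor $\beta$. Our lower bounds rule out a conversion with so small a loss when agents report rankings. Withholding resources to obtain truthfulness is also the idea behind the mechanism of Cole, Gkatzelis and Goel (2013). We know of no earlier general conversion for ordinal random assignment.

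We use several existing tools. The link between greedy vectors and submodular functions goes back to Edmonds (1970). Chierichetti, Dasgupta and Kumar (2020) showed that adding a concave quadratic makes an approximately submodular function on $m$ elements submodular, at distance $O(m^2\varepsilon)$, and they proved a lower bound of $\Omega(\sqrt m\,\varepsilon)$. We adapt their correction. Closeness alone does not preserve capacity constraints, so we must also control every marginal value. Our lower bounds use Gaussian interpolation (Plackett, 1954; Slepian, 1962) and a hat-guessing device of the kind used for auctions by Aggarwal et al. (2005). The parity argument in Proposition 3 resembles the budget-balance impossibility of Walker (1980).

## 3. Formal Model

A *setting* $(N,M,q)$ has $n$ agents, $m\ge2$ objects, and positive integer capacities $q_a$. Each agent $i$ has a strict order $P_i\in\mathcal P$ over $M$. We write $U(a,P)$ for the set of objects that $P$ ranks above $a$. A *top set* of $P$ consists of its $k$ best objects, for some $0\le k\le m$.

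Agents may remain unassigned. This *outside option* has utility $0$, is ranked last, and is not counted in $m$. A utility function $u:M\to\mathbb R_{>0}$ is *consistent* with $P$ if it strictly decreases along $P$.

An *assignment* is a non-negative $n\times m$ matrix with row sums at most $1$ and column sums at most $q_a$. By the Birkhoff–von Neumann Theorem, it is a lottery over deterministic assignments. A *mechanism* $\psi$ maps each profile $\mathbf P=(P_i,P_{-i})$ to an assignment with rows $\psi_i(\mathbf P)$.

A *menu* $x$ gives, for each report $P$, a vector $x^P\in\mathbb R_{\ge0}^M$ of total mass at most $1$. The menu of agent $i$ at $P_{-i}$ is $P\mapsto\psi_i(P,P_{-i})$. For a vector $v$ we write $v(S)=\sum_{a\in S}v_a$. For a set function $f$ we write $f(a\mid S)=f(S\cup a)-f(S)$.

**Definition 1 (Approximation).** A mechanism $\varphi$ *$\alpha$-approximates* $\psi$ if $\varphi_i(\mathbf P)(S)\ge\alpha\,\psi_i(\mathbf P)(S)$ for all $\mathbf P$, all $i$, and all top sets $S$ of $P_i$.

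Consistent utility functions are positive combinations of indicators of top sets, and each such indicator is a limit of consistent utility functions. Definition 1 therefore says that every agent always keeps a share $\alpha$ of its expected utility. For $\alpha=1$ it is ordinal dominance.

## 4. Repairing Nearly Strategyproof Mechanisms

### 4.1 Full, Approximate, and Partial Strategyproofness

We define incentive properties for menus. A mechanism has such a property if all its menus do.

**Definition 2 (Incentive Ratio, Approximately Strategyproof).** A menu $x$ has *incentive ratio at most $\gamma\ge1$* if $x^{P'}(S)\le\gamma\,x^P(S)$ for all $P,P'$ and all top sets $S$ of $P$. It is *strategyproof* if this holds with $\gamma=1$. It is *$\varepsilon$-approximately strategyproof* if instead $x^{P'}(S)\le x^P(S)+\varepsilon$.

These are the usual bounds on the gain in expected utility, with utilities in $[0,1]$ in the additive case. An incentive ratio of at most $1+\varepsilon$ implies $\varepsilon$-approximate strategyproofness.

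**Definition 3 (Partially Strategyproof; Mennle and Seuken, 2021).** For $r\in(0,1]$, a menu is *$r$-partially strategyproof* if reporting $P$ is optimal for every $u$ consistent with $P$ such that $u(b)\le r\,u(a)$ whenever $P$ ranks $a$ above $b$.

For $P:a_1\succ\dots\succ a_m$, the condition on $u$ says that $u(a_k)/r^k$ is non-increasing. Definition 3 is thus equivalent to

$$\sum_{k\le K}r^k\big(x^P_{a_k}-x^{P'}_{a_k}\big)\ge0\qquad\text{for all }P,P',K. \tag{1}$$

Let $f:2^M\to[0,1]$ be monotone with $f(\emptyset)=0$. Its *marginal menu* is $y^P_a=f(a\mid U(a,P))$. The following fact is a standard form of the greedy characterization of polymatroids.

**Fact 1.** *A menu is strategyproof if and only if it is the marginal menu of a submodular function.*

*Proof.* If $f$ is submodular, then $y^{P}(S)\le f(S)$ for all $S$, with equality on top sets of $P$. Conversely, a strategyproof $y$ is the marginal menu of $f(S)=\max_Py^P(S)$. Given $A$ and $B$, choose $P$ with top sets $A\cap B$ and $A\cup B$. Then $f(A)+f(B)\ge y^P(A)+y^P(B)=f(A\cap B)+f(A\cup B)$. ∎

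### 4.2 Construction of the Repair

**Definition 4 (Repair).** A *repair* of $\psi$ is a strategyproof mechanism $\varphi$ with $\varphi_{i,a}(\mathbf P)\le\psi_{i,a}(\mathbf P)$ for all $i,a,\mathbf P$.

To implement a repair, run $\psi$. If agent $i$ draws object $a$, let it keep $a$ with probability $\varphi_{i,a}(\mathbf P)/\psi_{i,a}(\mathbf P)$.

**Theorem 1.** *In any setting with $m$ objects and an outside option:*

1. *If $\psi$ has incentive ratio at most $1+\varepsilon$, then some repair $(1-m^2\varepsilon)$-approximates $\psi$.*
2. *If $\psi$ is $\varepsilon$-approximately strategyproof, then some repair satisfies $\varphi_i(\mathbf P)(S)\ge\psi_i(\mathbf P)(S)-m^2\varepsilon$ for all $\mathbf P$, all $i$, and all top sets $S$ of $P_i$.*
3. *If $\psi$ has incentive ratio at most $\gamma$, then some repair $1/(m\gamma^{3m})$-approximates $\psi$.*

*Proof Outline (formal proof in Appendix A.1).* Lowering entries preserves feasibility, so each menu can be treated separately. Let $F(S)$ be the largest probability for $S$ that any report achieves. For statement 1, the function $g(S)=(1-\varepsilon|S|^2)F(S)$ is submodular, and its marginal values lie below the menu. They may be negative, so we pass to $\min_{T\supseteq S}g(T)$, which keeps both properties and is monotone. Statement 2 is similar. Statement 3 uses a function $\max_{a\in S}w(a)$, with weights chosen in the manner of a shortest-path algorithm. ∎

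Since a repair only cancels assignments, it also respects any further constraint that is preserved under cancellation, such as regional caps. Moreover, each menu can be repaired with its own $\varepsilon$. A mechanism that is very manipulable at a few $P_{-i}$ therefore incurs large losses only there.

For known $\varepsilon$, Appendix A.1 also gives a version of statement 1 with share $1-m^2(2\varepsilon+\varepsilon^2)$. At any profile, it needs only polynomially many evaluations of $\psi$'s assignment matrix.

To apply Theorem 1 to partial strategyproofness, we need an incentive ratio. Inequality (1) immediately gives $r^{1-m}$, which is about $1+m(1-r)$. The next result removes the factor $m$ when $r$ is close to $1$.

**Proposition 1.** *Suppose that $\kappa=2(1-r)r^{-m}\le1$. Then every $r$-partially strategyproof menu has incentive ratio at most $1+\kappa$.*

The proof is in Appendix A.2.

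**Corollary 1.** *In any setting with an outside option, every $r$-partially strategyproof mechanism is $(1-3m^2(1-r))$-approximated by some repair.*

*Proof.* We may assume $3m^2(1-r)<1$. Then $r^m\ge1-m(1-r)\ge2/3$, so $\kappa\le3(1-r)\le1$. Apply Proposition 1 and Theorem 1. ∎

### 4.3 Strategyproof Hybrids

The *hybrid* of $\chi$ and $\psi$ with *mixing factor* $\beta$ is $(1-\beta)\chi+\beta\psi$. Mennle and Seuken (2013) take $\chi$ to be strategyproof and obtain partial strategyproofness for sufficiently small $\beta$. If $\chi$ is instead tailored to $\psi$, the hybrid can be exactly strategyproof.

**Proposition 2.** *In a setting with an outside option, let $\psi$ be $\varepsilon$-approximately strategyproof with $\varepsilon>0$. Let $D=2m\varepsilon\max\{m,\,n/\min_aq_a\}$. There is a mechanism $\chi$ whose hybrid with $\psi$ is strategyproof at the mixing factor $\beta=1/(1+D)$.*

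*Proof.* For each menu $x$, let $F(S)=\max_Px^P(S)$ and $G(S)=F(S)+\varepsilon|S|(2m-|S|)$. Appendix A.1 shows that $F(S)-\varepsilon|S|^2$ is submodular, so $G$ is submodular as well.

Since $|F(a\mid U(a,P))-x^P_a|\le\varepsilon$, the difference $d^P_a=G(a\mid U(a,P))-x^P_a$ lies in $[0,2m\varepsilon]$. Let $\chi$ have the menus $d/D$. Its entries are at most $1/m$ and at most $q_a/n$, so it is feasible. The hybrid has the marginal menus of $G/(1+D)$ and is strategyproof by Fact 1. ∎

### 4.4 Necessity of the Outside Option

A repair may leave capacity unused, so it need not be ex-post efficient. This cannot be avoided in general. Call a mechanism *complete* if it always assigns every agent with probability $1$.

**Proposition 3.** *Let $n\ge16$ be divisible by $4$, and let objects $a,b,c$ have capacities $n/2,n/4,n/4$. There is a complete mechanism $\psi$ with incentive ratio at most $1+3/\sqrt n$ that no complete strategyproof mechanism $\alpha$-approximates for any $\alpha>8/9$.*

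*Proof.* Let $s_i=1$ if $i$ ranks $b$ above $c$, and $s_i=-1$ otherwise. Define

$$\sigma_i=\prod_{j\ne i}s_j,\qquad A_i=\Big(1-\frac{|\sum_{j\ne i}s_j|}{2\sqrt n}\Big)_+,\qquad \bar e=\frac1n\sum_iA_i\sigma_i .$$

Each $A_i$ is within $1/(2\sqrt n)$ of $A=(1-|\sum_js_j|/(2\sqrt n))_+$. Hence

$$n|\bar e|=\Big|\sum_iA_is_i\Big|\le A\Big|\sum_js_j\Big|+\frac{\sqrt n}{2}\le\sqrt n.$$

Set $\psi_{i,a}=\frac12+\frac14(A_i\sigma_i-\bar e)$ and split the remaining probability equally between $b$ and $c$. This mechanism is feasible and complete, and $\psi_{i,a}\in[3/16,13/16]$. Agent $i$ affects its row only through $\bar e$, so it can change $\psi_{i,a}$ by at most $1/(2\sqrt n)$. No entry of its row can therefore grow by a factor above $1+3/\sqrt n$.

Let $\varphi$ be complete and strategyproof. Let all agents rank $a$ first, with independent uniform signs. Then $\varphi_{j,a}$ does not depend on $s_j$, so $\mathbb E[\sigma_i\varphi_{j,a}]=0$ for $j\ne i$. Completeness gives $\sum_j\varphi_{j,a}=n/2$, and therefore $\mathbb E[\sigma_i\varphi_{i,a}]=0$ too. Using $\mathbb E A_i\ge1/2$ and $|\bar e|\le1/4$, we obtain

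$$\sum_i\mathbb E[(1+\sigma_i)\varphi_{i,a}]=\frac n2,\qquad \sum_i\mathbb E[(1+\sigma_i)\psi_{i,a}]\ge\frac n2+\frac n{16}.$$

The weights $1+\sigma_i$ are non-negative, so $\alpha\le8/9$. ∎

## 5. The Trade-off Between Strategyproofness and Efficiency

Throughout this section, the outside option is available. The lower bounds apply to all strategyproof mechanisms, whether or not they are repairs.

### 5.1 A Measure for the Value of a Relaxation

Let $\alpha(\psi)$ be the largest $\alpha\in[0,1]$ such that some strategyproof mechanism $\alpha$-approximates $\psi$.

**Definition 5 (Value of a Relaxation).** $V_m(\gamma)$ is the supremum of $1/\alpha(\psi)$ over all settings with $m$ objects and all $\psi$ with incentive ratio at most $\gamma$. The value $V_m^{\rm psp}(r)$ is defined in the same way for $r$-partially strategyproof mechanisms.

These values have a direct meaning in terms of welfare.

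**Proposition 4.** *Each value equals the supremum, over settings with $m$ objects and finitely supported priors on utility profiles, of the following ratio: the best expected utilitarian welfare in the relaxed class under truthful reports, divided by the best expected utilitarian welfare of a strategyproof mechanism.*

*Proof.* The ratio is at most the value by Definition 1. Conversely, let $\alpha(\psi)<\alpha\le1$. The strategyproof mechanisms form a compact convex set. By separation, there are weights $\lambda_{i,\mathbf P,S}\ge0$, indexed by top sets $S$ of $P_i$, such that every strategyproof $\varphi$ satisfies

$$\sum\lambda_{i,\mathbf P,S}\,\varphi_i(\mathbf P)(S)<\alpha\sum\lambda_{i,\mathbf P,S}\,\psi_i(\mathbf P)(S).$$

By compactness, we may perturb the weights to be positive. Draw $\mathbf P$ uniformly and give agent $i$ the utility function $\sum_S\lambda_{i,\mathbf P,S}\mathbf 1_S$. The ratio then exceeds $1/\alpha$. ∎

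### 5.2 Small Relaxations

**Theorem 2.** *There is a constant $c>0$ with the following property. For all $m\ge12$ and $\varepsilon>0$, there are a setting with $m$ objects of unit capacity and at most $m^2$ agents, and a mechanism $\psi$ with incentive ratio at most $1+\varepsilon$, such that every strategyproof $\varphi$ satisfies*

$$\varphi_i(\mathbf P)(S)\le\psi_i(\mathbf P)(S)-c\,\frac{\min\{1,m^2\varepsilon\}}{\log m}$$

*for some profile $\mathbf P$, some agent $i$, and some top set $S$ of $P_i$.*

*Proof Outline (formal proof in Appendix A.3).* We build a menu in which certain pairs of objects are slight complements. The pairs form a matching, and additional "clock" objects select one of $\Theta(m)$ matchings. A single misreport can profit from only one pair. A Gaussian interpolation, however, accumulates the effect of all $\Theta(m^2)$ pairs, each with weight $\Omega(1/\log m)$. Finally, a hat-guessing rule embeds the menu in a market whose capacities force any good strategyproof mechanism to behave almost like a repair. ∎

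For $\varepsilon\le1/m^2$, statements 1 and 2 of Theorem 1 are thus both optimal up to a logarithmic factor.

**Corollary 2.** *For $m\ge12$ and $\varepsilon\le1/(2m^2)$,*

$$c\,\frac{m^2\varepsilon}{\log m}\le V_m(1+\varepsilon)-1\le2m^2\varepsilon .$$

### 5.3 Large Relaxations

**Theorem 3.** *Let $m\ge3$.*

1. *For all $\gamma\ge1$, we have $\gamma^{m-2}\le V_m(\gamma)\le m\gamma^{3m}$.*
2. *For all $r\in[2/3,1]$, we have $V^{\rm psp}_m(r)\ge r^{-(m-2)}$.*

*Proof Outline (formal proof in Appendix A.4).* The upper bound is statement 3 of Theorem 1. For the lower bounds, we use a menu in which ranking $a_j$ first yields $\gamma$ times as much as ranking $a_{j-1}$ first, while ranking $a_j$ second after $a_{j-1}$ yields none of $a_j$. If each object is much scarcer than its predecessor, a strategyproof mechanism cannot reproduce this growth. ∎

Unlike Theorem 2, these lower bounds use very many agents and unequal capacities. Together with Corollary 1, statement 2 shows that the value of partial strategyproofness is linear in $1-r$ near $r=1$.

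**Corollary 3.** *For $m\ge3$ and $1-r\le1/(6m^2)$,*

$$(m-2)(1-r)\le V_m^{\rm psp}(r)-1\le6m^2(1-r).$$

## 6. Conclusion

When agents may remain unassigned, the gain from relaxing strategyproofness is bounded in terms of the size of the relaxation and the number of objects alone. A relaxation much smaller than $1/m^2$ buys almost nothing for any agent, whereas a fixed relaxation can buy a factor exponential in $m$.

Three gaps remain. For small incentive ratios, our bounds differ by a factor $\log m$. For $\varepsilon$ between $1/m^2$ and $1/m$, we only bound $V_m(1+\varepsilon)$ from above by $O(m)$. For partial strategyproofness, we have not determined whether the coefficient of $1-r$ grows like $m$, like $m^2$, or at an intermediate rate. Our lower bounds also use purpose-built mechanisms, and mechanisms used in practice may be much cheaper to repair.

## References

Aggarwal, G., A. Fiat, A. Goldberg, J. Hartline, N. Immorlica and M. Sudan (2005). Derandomization of auctions. *STOC*.

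Azevedo, E. and E. Budish (2019). Strategy-proofness in the large. *Review of Economic Studies* 86.

Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory* 100.

Cembrano, J., M. Klimm, M. Knaack and A. Merino (2026). Strategyproof mechanisms without money for 2-exchange systems. arXiv:2612.01278.

Chierichetti, F., A. Dasgupta and R. Kumar (2020). On additive approximate submodularity. arXiv:2010.02912.

Cole, R., V. Gkatzelis and G. Goel (2013). Mechanism design for fair division. *EC*.

Daskalakis, C. and S. M. Weinberg (2012). Symmetries and optimal multi-dimensional mechanism design. *EC*.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Kojima, F. and M. Manea (2010). Incentives in the probabilistic serial mechanism. *Journal of Economic Theory* 145.

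Mennle, T. and S. Seuken (2013). Hybrid mechanisms: Trading off strategyproofness and efficiency of random assignment mechanisms. arXiv:1303.2558.

Mennle, T. and S. Seuken (2015). The Pareto frontier for random mechanisms. arXiv:1502.05883.

Mennle, T. and S. Seuken (2021). Partial strategyproofness: Relaxing strategyproofness for the random assignment problem. *Journal of Economic Theory* 191. arXiv:1401.3675.

Nissim, K., R. Smorodinsky and M. Tennenholtz (2012). Approximately optimal mechanism design via differential privacy. *ITCS*.

Plackett, R. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory B* 80.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41.

Walker, M. (1980). On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica* 48.

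Wang, Z., Z. Wei and J. Zhang (2020). Bounded incentives in manipulating the probabilistic serial rule. *AAAI*. arXiv:2001.10640.

## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 1

It suffices to replace each menu $x$ by a strategyproof menu $y\le x$ with the stated guarantee. Each row $\psi_i(\mathbf P)$ belongs to exactly one menu, that of $i$ at $P_{-i}$. The replacements therefore define a feasible, strategyproof mechanism.

**Lemma 1.** *Let $g$ be submodular, with $g(\emptyset)=0$ and $g(a\mid U(a,P))\le x^P_a$ for all $a,P$. Then there is a strategyproof menu $y\le x$ with $y^P(S)\ge\min_{T\supseteq S}g(T)$ for all top sets $S$ of $P$.*

*Proof.* The function $\bar g(S)=\min_{T\supseteq S}g(T)$ is monotone. If $A'$ and $B'$ are minimizers for $A$ and $B$, then

$$\bar g(A)+\bar g(B)\ge g(A'\cup B')+g(A'\cap B')\ge\bar g(A\cup B)+\bar g(A\cap B),$$

so $\bar g$ is submodular. Let $T$ be a minimizer for $U=U(a,P)$. If $a\in T$, then $\bar g(a\mid U)=0$. Otherwise $\bar g(a\mid U)\le g(a\mid T)\le g(a\mid U)\le x^P_a$. Take $y$ to be the marginal menu of $\bar g-\bar g(\emptyset)$, and note that $\bar g(\emptyset)\le0$. ∎

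Let $F(S)=\max_Px^P(S)$. If $x$ has incentive ratio at most $\gamma$, then

$$x^P(S)\le F(S)\ \text{ for all }S,\qquad F(S)\le\gamma\,x^P(S)\ \text{ for top sets }S\text{ of }P. \tag{2}$$

*Statement 1.* Let $\gamma=1+\varepsilon$. We may assume $m^2\varepsilon<1$, since otherwise the zero menu suffices. The positive numbers $\lambda_j=1-\varepsilon j^2$, $0\le j\le m$, satisfy

$$\gamma\lambda_{j+1}\le\lambda_j\le1,\qquad \gamma(\lambda_j+\lambda_{j+2})=2\gamma(\lambda_{j+1}-\varepsilon)\le2\lambda_{j+1}. \tag{3}$$

Set $g(S)=\lambda_{|S|}F(S)$. Take $S$ with $|S|=j$ and distinct $a,b\notin S$. Let $P$ list $S$ first, then $a$, then $b$. Put $s=x^P(S)$ and $p=x^P_a+x^P_b$. By (2) and (3),

$$g(S)+g(S\cup\{a,b\})\le\gamma\lambda_js+\gamma\lambda_{j+2}(s+p)\le\lambda_{j+1}(2s+p)\le g(S\cup a)+g(S\cup b).$$

Hence $g$ is submodular.

Now take any $P$ and $a$, and put $U=U(a,P)$, $j=|U|$, and $s=x^P(U)$. Then

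$$g(a\mid U)\le\gamma\lambda_{j+1}(s+x^P_a)-\lambda_js\le x^P_a .$$

Finally, $g(T)\ge\lambda_mx^P(T)\ge\lambda_mx^P(S)$ whenever $T\supseteq S$. Lemma 1 gives the claim.

This argument used only (2). For each $S$, fix a report $P_S$ that has $S$ as a top set. The function $\hat F(S)=\gamma x^{P_S}(S)$ satisfies (2) with $\gamma^2$ in place of $\gamma$, and each of its values takes one evaluation of $\psi$. A row of the resulting repair requires $m+1$ submodular minimizations. Each takes polynomially many operations and function evaluations (Schrijver, 2000). This proves the computational claim in Section 4.2.

*Statement 2.* Now $F(S)\le x^P(S)+\varepsilon$ on top sets of $P$. Let $g(S)=F(S)-\varepsilon|S|^2$. With $P$ listing $S,a,b$ as above,

$$F(S)+F(S\cup\{a,b\})\le2s+p+2\varepsilon\le F(S\cup a)+F(S\cup b)+2\varepsilon .$$

The quadratic term cancels the $2\varepsilon$, so $g$ is submodular. For $U=U(a,P)$ we have $g(a\mid U)\le x^P_a+\varepsilon-\varepsilon(2|U|+1)\le x^P_a$. For $T\supseteq S$ we have $g(T)\ge x^P(S)-m^2\varepsilon$. Apply Lemma 1.

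*Statement 3.* We enumerate the objects inductively, writing $Z_j=\{a_1,\dots,a_j\}$ and $Z_0=\emptyset$. A *candidate* at step $j$ is a pair $(a,P)$ with $a\notin Z_{j-1}$ and $U(a,P)\subseteq Z_{j-1}$. Choose a candidate $(a_j,P^j)$ that minimizes $x^P_a$, and call the minimum $v_j$. Define

$$w(a_j)=\max\{v_1,\dots,v_j\},\qquad f(S)=\max_{a\in S}w(a),\qquad f(\emptyset)=0.$$

The function $f$ is monotone and submodular.

First we show that its marginal menu lies below $x$. Let $U=U(a_j,P)$. If $U\not\subseteq Z_{j-1}$, then $U$ contains a later object and $f(a_j\mid U)=0$. Otherwise, let $l<j$ be minimal with $U\subseteq Z_l$. The pair $(a_j,P)$ is a candidate at steps $l+1,\dots,j$, so $v_{l+1},\dots,v_j\le x^P_{a_j}$. Hence $w(a_j)\le\max\{f(U),x^P_{a_j}\}$, which gives $f(a_j\mid U)\le x^P_{a_j}$.

Next we bound $F(Z_j)$. Let $T=U(a_j,P^j)$. By (2), $F(T\cup a_j)\le\gamma F(T)+\gamma v_j$. Let $R$ list $T$, then $Z_{j-1}\setminus T$, then $a_j$. By (2) and the monotonicity of $F$,

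$$x^R_{a_j}\le F(T\cup a_j)-F(T)/\gamma\le\gamma v_j+(\gamma-1/\gamma)F(Z_{j-1}).$$

Therefore

$$F(Z_j)\le\gamma\big(F(Z_{j-1})+x^R_{a_j}\big)\le(\gamma^2+\gamma-1)F(Z_{j-1})+\gamma^2v_j\le\gamma^3F(Z_{j-1})+\gamma^2v_j .$$

Induction yields $F(Z_j)\le m\gamma^{3m}w(a_j)$. If $a_j$ is the member of $S$ with the largest index, then $x^P(S)\le F(Z_j)\le m\gamma^{3m}f(S)$. ∎

### A.2 Proof of Proposition 1

**Lemma 2.** *Let $x$ be $r$-partially strategyproof, and let $P'$ arise from $P$ by swapping positions $k$ and $k+1$. Then:*

1. *The probabilities of the first $k-1$ objects do not change.*
2. *The demoted object loses some $\delta\ge0$, and the promoted object gains some $\delta'\ge0$.*
3. *For $K\ge k+1$, the total probability of the first $K$ objects changes by at most $\kappa\min\{\delta,\delta'\}$.*

*Proof.* Let $P:a_1\succ\dots\succ a_m$ and $d_j=x^P_{a_j}-x^{P'}_{a_j}$. We apply (1) with each of $P$ and $P'$ as the true order. The cases $K<k$ give $d_j=0$ for $j<k$. The case $K=k$ gives $\delta=d_k\ge0$ and $\delta'=-d_{k+1}\ge0$. For $K\ge k+1$, the two inequalities read

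$$-(1-r)\delta\le W_K\le(1-r)\delta',\qquad\text{where } W_K=r(\delta-\delta')+\sum_{j=k+2}^Kr^{j-k}d_j .$$

At $K=k+1$ they give $r\max\{\delta,\delta'\}\le\min\{\delta,\delta'\}$. Put $W_k=0$. Summation by parts yields

$$\Big|\sum_{j\le K}d_j\Big|=\Big|\sum_{j=k+1}^Kr^{k-j}(W_j-W_{j-1})\Big|\le2r^{k-K}(1-r)\max\{\delta,\delta'\}\le\kappa\min\{\delta,\delta'\}.\qquad∎$$

Let $S=\{a_1,\dots,a_K\}$ be a top set of $P$, and let $P'$ be any report. We transform $P'$ into $P$ in two stages.

First, suppose that some object outside $S$ precedes a member of $S$. Let $c$ be the last such object, and let $K'$ be the position of the last member of $S$. Move $c$ down to position $K'$ by adjacent swaps. In each swap, the earlier objects are unaffected, $c$ loses some $\delta$, and the first $K'$ objects together lose at most $\kappa\delta\le\delta$. All objects after $c$ up to position $K'$ belong to $S$, so the probability of $S$ does not fall. Repeat until $S$ is a top set.

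Second, move $a_1$ up to the first position, then $a_2$ up to the second, and so on. This is the canonical transition of Mennle and Seuken (2013). Once $a_j$ is in place, its probability no longer changes and thus equals $x^P_{a_j}$. Its gains $\delta'$ along the way therefore sum to at most $x^P_{a_j}$. By Lemma 2, moving $a_j$ changes the probability of $S$ by at most $\kappa x^P_{a_j}$ if $j\le K$, and not at all if $j>K$. Hence $x^{P'}(S)\le(1+\kappa)x^P(S)$. ∎

### A.3 Proof of Theorem 2

Let $k=2^d$ be the largest power of two with $3k\le m$, so that $k\ge4$ and $k>m/6$. Put $\xi=\min\{1/2,\,4k^2\varepsilon\}$. There are three kinds of objects:

- a *pool* $B=\{a_i,b_i:0\le i<k\}$;
- *clocks* $c_1,\dots,c_{k-1}$, where we write $C_t=\{c_1,\dots,c_t\}$;
- the remaining *null* objects, one of which we call $z$.

**Step 1: The menu.** For $0\le t<k$, let $\Pi_t$ be the perfect matching that pairs $a_i$ with $b_j$ when $i\oplus j=t$, where $\oplus$ is bitwise exclusive or. Write $\Pi_t(e)$ for the partner of $e$, and $p_t(X)$ for the number of pairs of $\Pi_t$ inside $X\subseteq B$. Define weights by

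$$w_0=6k,\qquad w_s-w_{s+1}=\begin{cases}2&\text{if }s\le k-2,\\2-\xi&\text{if }s\ge k-1.\end{cases}$$

Let $t(S)$ be the largest index of a clock in $S$, or $0$ if there is none. Set

$$\Phi_t(X)=2p_t(X)+2t(2k-|X|)+\sum_{s<|X|}w_s,\qquad F(S)=\Phi_{t(S)}(S\cap B).$$

For a pool object $e\notin Y$,

$$F(e\mid Y)=2\cdot\mathbf 1[\Pi_{t(Y)}(e)\in Y]-2t(Y)+w_{|Y\cap B|}\in[0,6k]. \tag{4}$$

The difference $\Phi_t-\Phi_{t-1}$ is non-increasing in $X$. It equals $4k$ at $\emptyset$ and $0$ at $B$. Consequently $F$ is monotone, and adding a clock to a set never raises the marginal value of another object. Also $F(M)=\Phi_0(B)\le12k^2$. Let $x$ be the marginal menu of $F/(12k^2)$.

**Lemma 3.** *The menu $x$ has incentive ratio at most $1+\varepsilon$.*

*Proof.* Fix a set $S$ and a report $P'$, viewed as a list. We delete the objects outside $S$ one at a time and track the sum of the marginal values of the members of $S$. This sum starts at $12k^2x^{P'}(S)$ and ends at $F(S)$.

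First delete the null objects and clocks outside $S$. This does not lower the sum. Then delete the pool objects outside $S$, from last to first. When $e$ is deleted, it is preceded by a set $Y$ and followed by a set $Y'\subseteq S$, with $t(Y\cup Y')=t(S)$. The sum changes by

$$D_e=F(e\mid Y)-F(e\mid Y\cup Y').$$

Let $s=|Y\cap B|$ and $j=|Y'\cap B|$. In both cases $t(Y)<t(S)$ and $t(Y)=t(S)$, equation (4) gives

$$D_e\ge w_s-w_{s+j}-2\cdot\mathbf 1[\Pi_{t(S)}(e)\in Y'].$$

Call $e$ *exceptional* if $j=1$ and $\Pi_{t(S)}(e)\in Y'$. Its partner is then the last pool object of $S$ in the list, so at most one object is exceptional. There are three cases:

- If $j=0$, then $D_e\ge0$.
- If $j\ge1$ and $e$ is not exceptional, then $D_e\ge2-2\xi\ge\xi$.
- If $e$ is exceptional, then $D_e\ge-\xi$, and $D_e\ge0$ unless $s\ge k-1$.

Hence $\sum_eD_e\ge-\xi$. This sum can be negative only if there is an exceptional $e$ with $s\ge k-1$ that is preceded by no pool object outside $S$. In that case $|S\cap B|\ge k$, so $F(S)\ge\sum_{s<k}w_s\ge4k^2$. In all cases,

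$$12k^2x^{P'}(S)\le\Big(1+\frac{\xi}{4k^2}\Big)F(S)\le(1+\varepsilon)F(S).$$

Since $F(S)=12k^2x^P(S)$ whenever $S$ is a top set of $P$, the lemma follows. ∎

**Step 2: A sequence of random sets.** For a set function $h$, write

$$\Delta_{ab}h(Y)=h(Y\cup\{a,b\})-h(Y\cup a)-h(Y\cup b)+h(Y).$$

**Lemma 4.** *There are random subsets $X_0,\dots,X_k$ of $B$, each containing any given pool object with probability $1/2$, such that for $0\le t<k$:*

1. *$\mathbb E\,h(X_{t+1})\le\mathbb E\,h(X_t)$ for every submodular $h$;*
2. *$\mathbb E\,\Phi_t(X_{t+1})\ge\mathbb E\,\Phi_t(X_t)+k\xi/(4\pi(d+2))$.*

*Proof.* For $0\le t\le k$, let $K_t$ be the $k\times k$ matrix with entries $\mathbf 1[i\oplus j<t]$. Define the following matrix, indexed first by the $a_i$ and then by the $b_j$:

$$\Sigma_t=\begin{pmatrix}\Gamma&K_t\\K_t&\Gamma\end{pmatrix},\qquad\text{where }\Gamma=I+\sum_{\ell=0}^dK_{2^\ell}.$$

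Its diagonal entries equal $d+2$. We claim that $\Sigma_t-I$ is positive semidefinite.

The set $\{0,\dots,t-1\}$ is a disjoint union of intervals $[o_\ell,o_\ell+2^\ell)$, one for each binary digit $\ell$ of $t$ that equals $1$, with $o_\ell$ a multiple of $2^\ell$. For such $\ell$, give $a_i$ the key $\lfloor i/2^\ell\rfloor$ and $b_j$ the key $\lfloor(j\oplus o_\ell)/2^\ell\rfloor$. For the other $\ell\le d$, give them the keys $(a,\lfloor i/2^\ell\rfloor)$ and $(b,\lfloor j/2^\ell\rfloor)$. Then $\Sigma_t-I$ is the sum over $\ell$ of the matrices that indicate equality of keys. Each of these is positive semidefinite, which proves the claim.

Let $X_t$ be the set of positive coordinates of a centered Gaussian vector with covariance $\Sigma_t$. For $\tau\in[0,1]$, let $Z$ be centered Gaussian with covariance $(1-\tau)\Sigma_t+\tau\Sigma_{t+1}$. Denote its density by $\rho_\tau$ and its set of positive coordinates by $X$. The matrix $\Sigma_{t+1}-\Sigma_t$ is the adjacency matrix of $\Pi_t$. Differentiating the Fourier representation of $\rho_\tau$ therefore gives Plackett's identity

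$$\partial_\tau\rho_\tau=\sum_{\{a,b\}\in\Pi_t}\partial_a\partial_b\rho_\tau .$$

Multiply by $h(X)$ and integrate, treating the four quadrants of $(Z_a,Z_b)$ separately. This yields

$$\frac{d}{d\tau}\mathbb E\,h(X)=\sum_{\{a,b\}\in\Pi_t}\rho_\tau^{ab}(0,0)\;\mathbb E\big[\Delta_{ab}h(X\setminus\{a,b\})\,\big|\,Z_a=Z_b=0\big],$$

where $\rho^{ab}_\tau$ is the density of $(Z_a,Z_b)$. For submodular $h$, every term is non-positive. This proves statement 1.

For $\{a,b\}\in\Pi_t$, we have $\Delta_{ab}\Phi_t(Y)=\xi\cdot\mathbf 1[|Y|\ge k-1]$. Given $Z_a=Z_b=0$, the other $2k-2$ coordinates are non-degenerate and centered Gaussian. By symmetry, at least $k-1$ of them are positive with probability at least $1/2$. Moreover, $\rho_\tau^{ab}(0,0)\ge1/(2\pi(d+2))$. Summing over the $k$ pairs and integrating over $\tau$ proves statement 2. ∎

**Step 3: The mechanism.** Call a report *regular* if it lists the clocks in increasing order and the object directly above $z$ is a pool object or a clock. That object is the report's *label*. Under a regular report, every marginal value of $F$ is at most $6k$, so $x$ gives each object probability at most $1/(2k)$. We identify the $L=3k-1$ labels with the residues modulo $L$.

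There are $n_0=kL/4$ *main agents*. Main agent $i$ is *active* if the reports of the other main agents satisfy three conditions:

- all of them are regular;
- their labels sum to $0$;
- no label occurs $2k$ or more times among them.

Under $\psi$, an active agent receives $x^{P_i}$, and an inactive main agent receives nothing. In addition, each object has one *residual agent*, who receives whatever the main agents leave of that object. The total number of agents is $n_0+m\le m^2$.

We check feasibility. If some main agent's report is not regular, then at most one agent is active. Otherwise, let $\Lambda$ be the sum of all main agents' labels. Every active agent has label $\Lambda$. By the third condition, at most $2k$ agents are active, so together they use at most one unit of each object.

Each menu of $\psi$ is either $x$ or constant. By Lemma 3, $\psi$ has incentive ratio at most $1+\varepsilon$.

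**Step 4: Capacity constraints.** For each label $e$, we define a distribution $\nu_e$ on regular reports with that label. Fix a linear order on $B$.

- For $e\in B$, draw $X_0$ conditionally on $e\in X_0$. List the members of $X_0$ that precede $e$ in the fixed order, then $e$, then $z$.
- For $e=c_t$, draw $X_t$. List $X_t$, then $c_1,\dots,c_t$, then $z$.

In both cases, append the remaining objects with the clocks in increasing order.

Let each residual agent rank its own object first. Let the main agents independently draw a uniform label $e$ and then a report from $\nu_e$.

Each main agent $i$ is active with the same probability $p$, and we claim that $p\ge1/(2L)$. Fix another main agent $j$. Among the remaining $n_0-2$ main agents, some label occurs at least $2k-1$ times with probability at most

$$L\,\frac{(k/4)^{2k-1}}{(2k-1)!}\le3k\,(0.39)^{2k-1}\le\frac12 .$$

If this does not happen, then exactly one of the $L$ labels of $j$ makes $i$ active. This proves the claim, and so $n_0p\ge k/8$.

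Let $\varphi$ be strategyproof. Let $\lambda\ge0$ be the maximum of $\psi_i(\mathbf P)(S)-\varphi_i(\mathbf P)(S)$ over all agents, profiles, and top sets. Define a menu by averaging over the main agents:

$$y^P=\frac1{n_0}\sum_i\mathbb E\big[\varphi_i(P,P_{-i})\mid i\text{ is active}\big].$$

Activity depends only on $P_{-i}$, so $y$ is an average of strategyproof menus. By Fact 1, it is the marginal menu of a submodular function $f$. By the choice of $\lambda$, the function $H=f-F/(12k^2)$ satisfies $H\ge-\lambda$.

Fix a label $e$. Under $\varphi$, the residual agent of $e$ loses at most $\lambda$ of that object. Inactive main agents receive nothing under $\psi$. Hence, at every profile that we draw,

$$\sum_{i\text{ active}}(\varphi_{i,e}-\psi_{i,e})\le\lambda .$$

Multiply by $\mathbf 1[\Lambda=e]$ and take expectations. The event $\Lambda=e$ has probability $1/L$. For an active agent, it occurs exactly when that agent's own label is $e$, and its own report is independent of $P_{-i}$. We obtain

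$$\mathbb E_{P\sim\nu_e}\big[y^P_e-x^P_e\big]\le\frac{\lambda}{n_0p}\le\frac{8\lambda}{k}. \tag{5}$$

**Step 5: Summation.** Expand $H(X_0)$ into marginal values along the fixed order on $B$. Applying (5) to the $2k$ pool objects gives

$$\mathbb E\,H(X_0)\le2k\cdot\frac12\cdot\frac{8\lambda}k=8\lambda .$$

Applying (5) to $c_t$ gives, for $1\le t<k$,

$$\mathbb E\,H(X_t\cup C_t)-\mathbb E\,H(X_t\cup C_{t-1})\le\frac{8\lambda}k .$$

The function $X\mapsto f(X\cup C_t)$ is submodular, and $F(X\cup C_t)=\Phi_t(X)$. Thus Lemma 4 gives, for $0\le t<k$,

$$\mathbb E\,H(X_{t+1}\cup C_t)-\mathbb E\,H(X_t\cup C_t)\le-\frac{\xi}{48\pi k(d+2)} .$$

Adding all these inequalities yields

$$-\lambda\le\mathbb E\,H(X_k\cup C_{k-1})\le16\lambda-\frac{\xi}{48\pi(d+2)} .$$

Therefore $\lambda\ge\xi/(816\pi(d+2))$. Since $\xi\ge\min\{1,m^2\varepsilon\}/9$ and $d+2\le2\log_2m$, the theorem follows. ∎

### A.4 Proof of Theorem 3

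Only the lower bounds remain to be shown.

**Step 1: The menu.** The objects are $a_1,\dots,a_{m-1}$ and $z$, with weights $w(a_j)=\gamma^{j-m+1}$ and $w(z)=1$. The menu $x$ processes the objects in the reported order. If the probability awarded so far is $s$, then the next object $o$ receives $(w(o)-\gamma s)_+$. The total then becomes

$$T_o(s)=\max\{s,\;w(o)-(\gamma-1)s\}.$$

After $o$ is processed, the total is at least $w(o)/\gamma$. If $o$ receives positive probability, the total is also at most $w(o)$. Consequently, any report gives a non-empty set $S$ probability at most $\max_{o\in S}w(o)$. A report with top set $S$ gives it at least $1/\gamma$ times this amount. Thus $x$ is a menu with incentive ratio at most $\gamma$. Objects listed after $z$ receive nothing.

**Lemma 5.** *If $\gamma\le3/2$, then $x$ is $(1/\gamma)$-partially strategyproof.*

*Proof.* We show that the truthful order is optimal from any current total $s$ and for any set of remaining objects. Let these be $o_1\succ\dots\succ o_l$, with utilities satisfying $u_j\ge\gamma u_{j+1}$ and $u_{l+1}=0$.

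By induction on $l$, it suffices to consider a misreport that lists some $o_p$ with $p\ge2$ first and is otherwise truthful. Subtracting $\gamma s$ from all weights, we may assume $s=0$. Let $w=w(o_p)$. If $w\le0$, the position of $o_p$ is irrelevant, so assume $w>0$.

Let $s_j$ be the truthful total after $o_1,\dots,o_j$. Let $s'_j$ be the total under the misreport after these objects and $o_p$. Put $D_j=s'_j-s_j$, so that $D_0=w$. The maps $T_o$ have slopes $-(\gamma-1)$ and $1$. Hence

$$D_j=\theta_jD_{j-1}\ \text{ for some }\theta_j\in[-(\gamma-1),1],\qquad j\ne p. \tag{6}$$

In particular, $D_j\in[-(\gamma-1)w,\,w]$ for $j<p$. We claim that also

$$\gamma D_j\le(\gamma-1)w+(w-\gamma s_j)_+\qquad\text{for }j<p. \tag{7}$$

Equality holds at $j=0$. For the inductive step, there are three cases.

- If $s'_j=s'_{j-1}$, the left side falls by $\gamma(s_j-s_{j-1})$, and the right side falls by at most this amount.
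- If $s'_j>s'_{j-1}$ and $D_{j-1}\ge0$, both totals lie on the branch of $T_{o_j}$ with slope $-(\gamma-1)$. Then $D_j\le0$.
- If $D_{j-1}<0$, then $\gamma D_j\le\gamma(\gamma-1)^2w\le(\gamma-1)w$.

Let $G_j$ be the probability of $\{o_1,\dots,o_j\}$ under the truthful report minus that under the misreport. Then $G_j=w-D_j\ge0$ for $j<p$, and $G_j=-D_j$ for $j\ge p$. Moreover,

$$G_p=(w-\gamma s_{p-1})_+-D_{p-1}.$$

Together with (7), this gives $G_p\in[-(\gamma-1)G_{p-1},\,G_{p-1}]$. By (6), all later $G_j$ stay in this interval. The advantage of the truthful report is therefore

$$\sum_j(u_j-u_{j+1})G_j\ge(u_{p-1}-u_p)G_{p-1}-(\gamma-1)u_pG_{p-1}=(u_{p-1}-\gamma u_p)G_{p-1}\ge0.\qquad∎$$

**Step 2: The mechanism.** Consider the reports

$$R_1:a_1\succ z\succ\cdots,\qquad R_j:a_{j-1}\succ a_j\succ z\succ\cdots\quad(2\le j\le m-1).$$

Fix $\delta>0$. Let $\mu$ give $R_j$ a probability $\mu_j$ proportional to $\delta^j$, and put $\bar x=\sum_j\mu_jx^{R_j}$. For $j\ge2$, the report $R_j$ receives none of $a_j$. Hence

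$$\bar x_{a_1}=(\mu_1+\mu_2)\gamma^{2-m},\qquad \bar x_{a_j}\le\delta\mu_j\quad(j\ge2).$$

With $n$ agents, choose capacities $q_o=\lceil n\bar x_o+n^{2/3}\rceil+1$. The mechanism $\psi$ *serves* agent $i$ if $\sum_{l\ne i}x_o^{P_l}\le q_o-1$ for all objects $o$. A served agent receives $x^{P_i}$, and all others receive nothing.

If anyone is served, then $\sum_lx^{P_l}\le q$, so $\psi$ is feasible. Each of its menus is $x$ or zero, so $\psi$ inherits the incentive properties of $x$.

**Step 3: The bound.** Suppose that for every $n$, some strategyproof mechanism $\alpha$-approximates $\psi$. Average its menus over the agents, with the other agents' reports drawn independently from $\mu$. Along a subsequence, these averages converge to a strategyproof menu $y$. By Fact 1, $y$ is the marginal menu of a monotone function $f$.

By Chebyshev's inequality, the probability of being served tends to $1$. Hence $f(\{a_{m-1}\})\ge\alpha\,w(a_{m-1})=\alpha$. Since $q/n\to\bar x$, feasibility gives $\sum_j\mu_jy^{R_j}\le\bar x$.

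Both $R_1$ and $R_2$ rank $a_1$ first, so $f(\{a_1\})\le\gamma^{2-m}$. For $j\ge2$, we get $f(a_j\mid\{a_{j-1}\})\le\delta$. By monotonicity, $f(\{a_j\})\le f(\{a_{j-1}\})+\delta$. It follows that

$$\alpha\le\gamma^{2-m}+m\delta .$$

As $\delta>0$ was arbitrary, $V_m(\gamma)\ge\gamma^{m-2}$. Taking $\gamma=1/r$ and using Lemma 5 gives statement 2. ∎
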